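# Maximal height of interacting walkers: the GOE Tracy–Widom law in the disordered domain-wall six-vertex model with $a\le b,c$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the distribution of the maximal height $H_p$ of the $p$ osculating paths of the six-vertex model with domain wall boundary conditions, for every $p$ and all weights $a,b,c$ in the disordered phase $-1<\Delta<1$. When the weight $a$ of an empty vertex is the smallest of the three, we prove that $H_p$ has GOE Tracy–Widom fluctuations of order $p^{1/3}$, with explicit centering and scale. This range contains weights with every $\Delta\in(-1,1)$. It also contains the $x$-enumerations of alternating sign matrices for $1\le x<4$. The law was known for free fermions and for uniform alternating sign matrices. The proof inserts an integrable hard wall and expands the resulting partition function in minors of Izergin's matrix.

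---

***Introduction.*** Non-intersecting, or vicious, walkers are the standard model of domain walls in two dimensions [1]. Schehr, Majumdar, Comtet and Randon-Furling [2] found the law of the maximal height of $p$ such walkers by inserting a hard wall and taking a ratio of two free fermion propagators. For large $p$ this law becomes the Tracy–Widom distribution $\mathcal F_1$ of the Gaussian orthogonal ensemble (GOE) [3]. Real domain walls also interact, and their wave functions are then no longer Slater determinants. Tracy–Widom statistics are expected to survive, because the outermost walkers are dilute [4]. Proofs, however, mostly concern models with a Markovian structure, such as the stochastic six-vertex model [5].

The basic equilibrium model of interacting walkers is the six-vertex model with domain wall boundary conditions [6]. Take a $p\times p$ grid, with rows $i$ numbered upwards and columns $j$ numbered from the left. One path enters each row from the left, and one leaves each column at the top. Paths go right or up. They may touch at a vertex but may not share an edge. A vertex has weight

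- $a$ if it is empty or carries two paths,
- $b$ if a single path goes straight through it,
- $c$ if a single path turns there.

The probability of a configuration is proportional to the product of these positive weights. The interaction is measured by $\Delta=(a^2+b^2-c^2)/2ab$, and free fermions correspond to $\Delta=0$. Regarding $i+j$ as time and $j-i$ as height, we study
$$H_p=\max\{\,j-i:\ \text{the vertex }(i,j)\text{ is visited by a path}\,\}.$$

For large $p$ the outermost path follows an arctic curve, predicted by Colomo and Pronko [7] and established for $a=b=c$ by Aggarwal [8]. To our knowledge, the fluctuations of $H_p$ have been determined in two cases. At $\Delta=0$ they follow from Johansson's work on the Aztec diamond and the Airy process [9]. At $a=b=c$, Ayyer, Chhita and Johansson [10] obtained $\mathcal F_1$. They used Zeilberger's theorem, which is special to that point, to pass to a Pfaffian process. For general $\Delta$ there are limit theorems near the boundary of the square [11], and there are simulations of the arctic boundary [12]. There is also a multiple integral for the probability that a corner of given shape is empty [13], whose dimension grows with the corner.

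In this Letter we extend the hard wall method of Ref. [2] to the disordered phase $|\Delta|<1$. In this phase $a,b,c$ are the sides of a triangle. Let $2\nu$ and $\pi-\eta$ be the angles opposite to $a$ and $c$. Up to a common factor,
$$a=\sin2\nu,\qquad b=\sin(\eta-2\nu),\qquad c=\sin\eta,\qquad \Delta=-\cos\eta .$$
With $\chi(t)=\cos t/\sin^3t$, define
$$
\begin{gathered}
\alpha=2\,\frac{\cot\nu-\frac\pi\eta\cot\frac{\pi\nu}\eta}{\cot\nu+\cot(\eta-\nu)},\qquad
\sigma=\frac{\lambda}{2[\cot\nu+\cot(\eta-\nu)]},\\
\lambda^3=4\big(\tfrac\pi\eta\big)^3\chi\big(\tfrac{\pi\nu}\eta\big)-2(2-\alpha)\chi(\nu)+2\alpha\chi(\eta-\nu).
\end{gathered}\tag{1}
$$

**Theorem 1.** *Fix weights with $-1<\Delta<1$ and $a\le\min(b,c)$. Then $0<\alpha<1$, $\sigma>0$, and for every real $\tau$*
$$\lim_{p\to\infty}\mathbb P\left[\frac{H_p-(1-\alpha)p}{\sigma p^{1/3}}\le\tau\right]=\mathcal F_1(\tau).$$

Every $\Delta\in(-1,1)$ occurs in this range. The case $a=b=1$ describes alternating sign matrices with a weight $c^2\in[1,4)$ for each entry $-1$. Reflecting the square exchanges $a$ and $b$. Hence the theorem describes at least two of the four frozen corners for all weights with $-1<\Delta\le\frac12$.

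At $a=b=c$, Eq. (1) gives $\alpha=2-\sqrt3$ and $\sigma=1/(2\cdot3^{1/6})$, the constants of Ref. [10]. At $a=b$ and $\Delta=0$ it gives $1-\alpha=2^{-1/2}$ and $\sigma=2^{-3/2}$, in agreement with Ref. [9].

We deduce Theorem 1 from an exact formula that holds in the whole disordered phase.

***Method.*** Set
$$\varphi(t)=\frac{\sin\eta}{\sin t\,\sin(\eta-t)}=\cot t+\cot(\eta-t),\qquad \varphi_0(t)=\frac{\pi/\eta}{\sin(\pi t/\eta)},$$
$$\rho(v,x)=\frac{\sin(x-v)}{\sin(x+v)},\qquad D(v,v')=\frac{\sin(\eta+v+v')\sin(\eta-v-v')}{\sin(\eta+v-v')\sin(\eta-v+v')}.$$
Let $G=[\varphi^{(i+j)}(2\nu)]_{i,j=0}^{p-1}$. This matrix is positive definite, by Eq. (9) below. Define
$$K(v,v')=\sum_{i,j=0}^{p-1}e_i(v)\,(G^{-1})_{ij}\,e_j(v'),\qquad e_i(v)=\partial_\nu^{\,i}\varphi_0(v-\nu).\tag{2}$$

**Theorem 2.** *For $-1<\Delta<1$ and integers $0\le M\le p$,*
$$\mathbb P[H_p<M]=\sum_{m=0}^{p-M}\frac1{m!}\oint\!\cdots\!\oint\det_{1\le i,j\le m}K(v_i,v_j)\prod_{i<j}D(v_i,v_j)\prod_{i=1}^m\frac{g(v_i)\,dv_i}{2\pi\mathrm i},\tag{3}$$
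*where each variable runs counterclockwise over a small circle around $\nu$, and*
$$g(v)=\frac{\sin(\eta-2v)}{\sin\eta}\,\frac{\rho(v,\nu)^{p+M}}{\rho(v,\eta-\nu)^{p-M+1}}.$$

To prove this we give different parameters to the lines of the grid, and let them coincide at the end. If row $i$ carries $\xi_i$ and column $j$ carries $\xi'_j$, their common vertex has argument $t_{ij}=\xi_i+\xi_j'$ and weights $\sin t_{ij}$, $\sin(\eta-t_{ij})$, $\sin\eta$. The Izergin–Korepin formula [6] states that the partition function is
$$Z=\frac{\prod_{i,j}\sin t_{ij}\,\sin(\eta-t_{ij})}{\prod_{i<j}\sin(\xi_i-\xi_j)\sin(\xi'_i-\xi'_j)}\,\det\Phi,\qquad\Phi_{ij}=\varphi(t_{ij}).\tag{4}$$

Put $s=p-M$. The rows, from the bottom, carry $v_1,\dots,v_s,x_1,\dots,x_M$. The columns, from the left, carry $y_1,\dots,y_M,v_1,\dots,v_s$. Since (4) is symmetric in the column parameters, we may list the rows of $\Phi$ as $(v,x)$ and its columns as $(v,y)$.

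The wall consists of the $s$ vertices $(i,M+i)$. Keep only the configurations with $H_p\le M$. In these, a visited wall vertex is necessarily a turn. Replace its weight by $r(v_i)\sin2v_i$, where
$$r(v)=\frac{\sin(\zeta-v)}{\sin(\zeta-\eta+v)}$$
and $\zeta$ is a free parameter. Call the resulting partition function $Z^{\rm w}$. When $\zeta$ and all line parameters equal $\nu$, we have $r=0$, so that $Z^{\rm w}/Z=\mathbb P[H_p<M]$.

By the usual Yang–Baxter argument, $Z^{\rm w}$ is symmetric in the $y_l$. It is also symmetric in the $v_i$. To see this, divide it by the symmetric factor $\prod_{i\le j}\sin(v_i+v_j)$. This deletes the empty corner, and joins row $i$ to column $M+i$ by a bend of weight $1$ if empty and $r_i=r(v_i)$ if occupied.

Now attach a vertex of argument $\eta+v_i-v_{i+1}$ to the left ends of rows $i$ and $i+1$. Both incoming edges are occupied, so the partition function is multiplied by $\sin(\eta+v_i-v_{i+1})$. The Yang–Baxter equation moves this vertex to the wall, and the reflection equation [14] carries it across the two bends. It then moves to the top boundary, where it produces the same factor. In the process $v_i$ and $v_{i+1}$ are exchanged.

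The reflection equation is trivial when the two lines carry zero or two paths. For one path it reduces to
$$\sin(\eta-v_i-v_{i+1})\,(r_i-r_{i+1})=\sin(v_{i+1}-v_i)\,(r_ir_{i+1}-1),$$
which holds for our choice of $r$.

***Walkers with a wall.*** Define
$$\kappa(v)=\frac{-1}{\rho(v,\eta-\zeta)\sin2v},\qquad A(v,v')=\frac{\rho(v,v')}{\rho(v,\eta-v')},$$
$$B(v,v')=A(v,v')A(v',v)D(v,v')=-\frac{\sin^2(v-v')\,\sin(\eta+v+v')}{\sin^2(v+v')\,\sin(\eta-v-v')}.$$
For $I\subset\{1,\dots,s\}$, let $\Phi^I$ be $\Phi$ without the rows and columns that carry $v_i$, $i\in I$. The key identity is
$$\frac{Z^{\rm w}}Z\,\det\Phi=\Psi,\tag{5}$$
where
$$\Psi=\sum_I\det\Phi^I\prod_{\substack{i<j\\ i,j\in I}}B(v_i,v_j)\prod_{i\in I}\Big[\kappa(v_i)\prod_{\substack{j\le s\\ j\notin I}}A(v_i,v_j)\prod_{l=1}^M\rho(v_i,x_l)\rho(v_i,y_l)\Big].\tag{6}$$
The sum over $I$ is analogous to the sum over reflected momenta in the Bethe ansatz for a Bose gas with a wall [15]. We prove (5) by induction on $p$, for generic parameters, with the interpolation technique of Refs. [6,16]. The case $p=0$ is trivial. Positions of zeros and poles are understood modulo $\pi$.

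*The case $M\ge1$.* Consider both sides as functions of the parameter $x=x_M$ of the top row. This row contains exactly one turn. Hence $Z^{\rm w}$ is $e^{-\mathrm i(p-1)x}$ times a polynomial of degree at most $p-1$ in $e^{2\mathrm ix}$.

By (4) and (6), both sides of (5) are rational in $e^{2\mathrm ix}$. Their poles are simple and lie among the $2p$ points $x=-\xi_j'$ and $x=\eta-\xi'_j$. Both sides vanish at $e^{2\mathrm ix}=0,\infty$, and when $x$ equals one of the other $p-1$ row parameters. (If that row is deleted in $\Phi^I$, the factor $\rho(v_i,x)$ vanishes.) The difference of the two sides thus has $p+1$ zeros, and it suffices to match residues at $p$ of the poles.

We choose the poles $x=-y_l$ and $x=\eta-v_j$. Since $\det\Phi$ has a simple pole at each, we must show that $Z^{\rm w}/Z=\Psi/\det\Phi$ there. By symmetry it is enough to treat $l=1$ and $j=s$.

At $x=-y_1$ the top left vertex must be a turn. The top row and first column freeze and contribute the same factor to $Z^{\rm w}$ and $Z$. The ratio $Z^{\rm w}/Z$ reduces to the one with sizes $(s,M-1)$. The ratio $\Psi/\det\Phi$ reduces in the same way, because the residue deletes row $x$ and column $y_1$ from every determinant, and $\rho(v,-y_1)\rho(v,y_1)=1$.

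At $x=\eta-v_s$ the top right vertex must be a turn. The top row freezes, and the rest of the last column is empty. We obtain the ratio with sizes $(s-1,M)$, in which $v_s$ has become one of the parameters $x_l$. In $\Psi$, only terms with $s\notin I$ have a pole, and the residue deletes row $x$ and column $v_s$. Since $A(v,v_s)\rho(v,\eta-v_s)=\rho(v,v_s)$, the same reduction takes place. The induction hypothesis gives (5).

*The case $M=0$.* A single configuration contributes: every wall vertex is a turn, and every vertex above the wall carries two paths. Thus $Z^{\rm w}=\prod_ir_i\prod_{i,j}\sin(v_i+v_j)$. By (4) and Cauchy's determinant, the left side of (5) is
$$\Xi=\prod_{i=1}^sr(v_i)\ \det_{1\le i,j\le s}\frac1{\sin(\eta-v_i-v_j)}.\tag{7}$$
Both $\Psi$ and $\Xi$ are rational in $e^{2\mathrm iv_1}$ and vanish at $0$ and $\infty$. They are symmetric and vanish at $v_1=v_j$, so these zeros are double. Hence $\Psi-\Xi$ has at least $2s$ zeros.

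To examine its poles we use
$$A(-v,v')=A(v,\eta-v')=\frac1{A(v,v')},\qquad D(-v,v')=\frac1{D(v,v')},\qquad r(\eta-v)=\frac1{r(v)}.\tag{8}$$
Besides a possible simple pole at $\eta-\zeta$, there are four kinds of candidates.

1. *At $v_1=0$ or $\pi/2$.* Pair each $I\not\ni1$ with $I\cup\{1\}$. The residues of $\varphi(2v_1)$ and $\kappa(v_1)$ are opposite. The other factors agree, because $A(v_1,\cdot)=D(v_1,\cdot)=1$ at these points. So there is no pole.

2. *At $v_1=\eta/2$ or $(\eta+\pi)/2$.* Only terms with $1\notin I$ are singular, through $\varphi(2v_1)$. At these points $A(\cdot,v_1)=1$, and $\varphi(2v_1)$ has the same residue as $r(v_1)/\sin(\eta-2v_1)$. By the identity for $s-1$, the difference $\Psi-\Xi$ has no pole.

3. *At $v_1=-v_j$.* Double poles come from sets $I$ containing neither $1$ nor $j$, and from the sets $I\cup\{1,j\}$. In the first case the determinant gives $-(v_1+v_j)^{-2}$ times the smaller determinant. In the second, $\kappa(v_1)\kappa(v_j)B(v_1,v_j)\sim(v_1+v_j)^{-2}$. The other factors agree by (8), so the pole is at most simple.

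4. *At $v_1=\eta-v_j$.* Only sets containing neither $1$ nor $j$ give a double pole. By (8), the coefficients of $-(\eta-v_1-v_j)^{-2}$ in $\Psi$ and $\Xi$ are the functions $\Psi$ and $\Xi$ of the remaining $s-2$ variables. These agree by induction, so the pole of $\Psi-\Xi$ is at most simple.

The difference has at most $2s-1$ poles, so it vanishes identically. This proves (5).

*Proof of Theorem 2.* Take $\zeta=\nu$ and $x_l=y_l$, with $\xi_1,\dots,\xi_p$ distinct, real and close to $\nu$. Jacobi's identity gives $\det\Phi^I/\det\Phi=\det[(\Phi^{-1})_{ij}]_{i,j\in I}$. In the right side of (3), replace $K$ and $g$ by
$$\tilde K(v,v')=\sum_{i,j=1}^p\varphi_0(v-\xi_i)(\Phi^{-1})_{ij}\varphi_0(v'-\xi_j),$$
$$\tilde g(v)=\frac{\sin(\eta-2v)}{\rho(v,\eta-\nu)\sin\eta}\prod_{j\le s}A(v,\xi_j)\prod_{j>s}\rho(v,\xi_j)^2 .$$
Expand $\det\tilde K$ by the Cauchy–Binet formula. Each integration variable then occurs in a factor $\varphi_0(v-\xi_i)\varphi_0(v-\xi_j)\tilde g(v)$. The function $\tilde g$ has simple zeros at $\xi_1,\dots,\xi_s$ and double zeros at the other $\xi_j$. This factor therefore has a pole only when $i=j\le s$. The pole is simple, with residue
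$$\tilde g'(\xi_i)=\kappa(\xi_i)\prod_{j\le s,\ j\ne i}A(\xi_i,\xi_j)\prod_{j>s}\rho(\xi_i,\xi_j)^2 .$$
Each set $I$ of size $m$ arises $m!$ times, and within $I$ the factors $A$ and $D$ combine into $B$. The sum of integrals thus equals $\Psi/\det\Phi=Z^{\rm w}/Z$.

Finally let all $\xi_i\to\nu$. Then $\tilde g\to g$. Taking divided differences in the rows and columns of $\Phi$ shows that $\tilde K\to K$, uniformly on the contours. ∎

***The kernel for large $p$.*** We compare $G$ with a matrix that can be inverted explicitly. For $0<\operatorname{Re}t<\eta$,
$$\varphi_0(t)=\int_{\mathbb R}e^{-tk}\mu(k)\,dk,\qquad\varphi(t)=\int_{\mathbb R}e^{-tk}\,[1+\omega(k)]\,\mu(k)\,dk,\tag{9}$$
where
$$\mu(k)=\frac1{1+e^{-\eta k}},\qquad\omega(k)=\frac{\sinh[(\pi/2-\eta)k]}{\sinh(\pi k/2)}.$$
The second integral is Zinn-Justin's representation [17], whose weight $e^{\eta k/2}\sinh[(\pi-\eta)k/2]/\sinh(\pi k/2)$ we have written as $(1+\omega)\mu$. Note that $|\omega|\le\vartheta:=|1-2\eta/\pi|<1$, and that $\omega(k)\to0$ as $|k|\to\infty$.

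Define $K_0$ by (2) with $G$ replaced by $G_0=[\varphi_0^{(i+j)}(2\nu)]$. The matrix $[\varphi_0(\xi_i+\xi_j)]$ is a Cauchy matrix. Border it with a row of parameter $-v$ and a column of parameter $-v'$, take the ratio of the two determinants, and let $\xi_i\to\nu$. This gives
$$K_0(v,v')=\varphi_0(v+v')\,[T(v)T(v')-1],\qquad T(v)=\left[\frac{\sin\frac\pi\eta(\nu+v)}{\sin\frac\pi\eta(\nu-v)}\right]^p.\tag{10}$$
We have $|T|>1$ in the strip $0<\operatorname{Re}v<\eta/2$, and $|T|=1$ on its boundary.

Work in $L^2(\mu\,dk)$, with the bilinear pairing $(f,h)=\int fh\,\mu\,dk$. Let $\Pi$ be the orthogonal projection onto the span of the functions $(-k)^je^{-\nu k}$, $0\le j<p$. Their Gram matrix is $G_0$. Put
$$f_v(k)=\sum_{i,j}e_i(v)(G_0^{-1})_{ij}(-k)^je^{-\nu k},\qquad Q=(1+\Pi\omega\Pi)^{-1}.$$
Then $\|Q\|\le(1-\vartheta)^{-1}$, and (9) gives
$$K_0(v,v')=(f_v,f_{v'}),\qquad K(v,v')=(f_v,Qf_{v'}).$$
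For $v$ in the strip, (10) yields $\|f_v\|^2=K_0(v,\bar v)\le\varphi_0(2\operatorname{Re}v)|T(v)|^2$. Gram's inequality therefore gives, for all $m$ and $p$,
$$\Big|\det_{1\le i,j\le m}K(v_i,v_j)\Big|\le\prod_{i=1}^m\frac{\varphi_0(2\operatorname{Re}v_i)\,|T(v_i)|^2}{1-\vartheta}.\tag{11}$$

Next let $v=\varepsilon z$ and $v'=\varepsilon z'$, where $\varepsilon$ is a positive constant times $p^{-1/3}$, and $z,z'$ are fixed with positive real parts. We claim that
$$\lim_{p\to\infty}\frac{\varepsilon\,K(v,v')}{T(v)T(v')}=\frac1{z+z'}.\tag{12}$$
For $K_0$ this follows from (10), since $|T(v)|\to\infty$. The error is $K-K_0=-(f_v,Q\Pi\omega f_{v'})$. It is therefore enough to show that $\varepsilon\|\omega f_v\|^2/|T(v)|^2\to0$.

By (9) and (10),
$$\int e^{-uk}f_v(k)\mu(k)\,dk=-K_0(-u,v)=\varphi_0(u-v)\left[\frac{T(v)}{T(u)}-1\right].$$
Invert this transform on the line $\operatorname{Re}u=\eta/2$. There $|T(u)|=1$, and the $L^1$ norm of $\varphi_0(u-v)$ is bounded for small $v$. We obtain $|f_v(k)|\mu(k)\le Ce^{\eta k/2}|T(v)|$, with $C$ independent of $p$. Splitting the integral at $|k|=L$ gives
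$$\frac{\varepsilon\|\omega f_v\|^2}{|T(v)|^2}\le C_L\,\varepsilon+\frac C{\operatorname{Re}z}\sup_{|k|>L}\omega(k)^2 .$$
Letting first $p\to\infty$ and then $L\to\infty$ proves (12).

***Choice of the contour.*** From now on $a\le\min(b,c)$. The smallest side of a triangle faces its smallest angle, so
$$\eta\ge4\nu,\qquad\pi-\eta\ge2\nu,\qquad\pi\ge6\nu.\tag{13}$$
The $m$th term of (3) contains $m(m-1)/2$ factors $D$, and $m$ can be of order $p$. We therefore need a descent contour on which $|D|\le1$. It is provided by one lobe of Bernoulli's lemniscate,
$$\mathcal L=\{v:\ |v^2-\nu^2|\le\nu^2,\ \operatorname{Re}v\ge0\}.$$
With $\theta=\arg v$, this is the region $|\theta|\le\pi/4$, $|v|^2\le2\nu^2\cos2\theta$.

We first show that
$$|D(v,v')|\le1\qquad\text{for }v,v'\in\mathcal L.\tag{14}$$
Euler's product for the sine gives
$$D(v,v')=\prod_{q\in\eta+\pi\mathbb Z}\frac{q^2-v^2-v'^2-2vv'}{q^2-v^2-v'^2+2vv'}.$$
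By (13), $|q|\ge2\nu$. No denominator vanishes, because $|\operatorname{Re}(v-v')|\le\sqrt2\,\nu$. A factor has modulus at most one if
$$q^2\cos(\theta+\theta')\ge(|v|^2+|v'|^2)\cos(\theta-\theta').$$
In $\mathcal L$ both cosines are nonnegative, and $|v|^2+|v'|^2\le4\nu^2\cos(\theta+\theta')\cos(\theta-\theta')$. This proves (14).

We turn to the factors that depend on a single variable. Define the odd functions
$$\Lambda_P(v;x)=\log\frac{\sin\frac\pi P(x+v)}{\sin\frac\pi P(x-v)},$$
$$U=\Lambda_\pi(\cdot\,;\nu)+\Lambda_\pi(\cdot\,;\eta-\nu),\qquad V=\Lambda_\pi(\cdot\,;\nu)-\Lambda_\eta(\cdot\,;\nu),\qquad S=\alpha U-2V.$$
Their real parts are single-valued. With $s=p-M$,
$$g(v)T(v)^2=\frac{\sin(\eta-2v)}{\rho(v,\eta-\nu)\sin\eta}\;e^{\,pS(v)+(s-\alpha p)U(v)}.\tag{15}$$
The definitions (1) say precisely that
$$S(v)=\tfrac13\lambda^3v^3+O(v^5),\qquad\sigma\,U'(0)=\lambda.$$
We now prove that $0<\alpha<1$, that $\lambda>0$, and that
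$$\operatorname{Re}S(v)\le-0.03\,\alpha\,|v/\nu|^3\qquad\text{on }\partial\mathcal L.\tag{16}$$

Put $w=v/\nu$, and let $n$ run over odd positive integers. By Euler's product and (13), for $|w|<3$,
$$U=\log\frac{1+w}{1-w}+\sum_n\frac2nU_nw^n,\qquad V=\sum_n\frac2nV_nw^n,$$
where
$$U_n=\sum_{j\ne0}\Big(\frac\nu{\nu+j\pi}\Big)^n+\sum_{j\in\mathbb Z}\Big(\frac\nu{\eta-\nu+j\pi}\Big)^n,$$
$$V_n=\sum_{j\ge1}\big[\psi_n(j\eta/\nu)-\psi_n(j\pi/\nu)\big],\qquad\psi_n(X)=(X-1)^{-n}-(X+1)^{-n}.$$
The two sums in $U_n$ are taken in order of decreasing modulus, and then they alternate. The first begins with a negative term of modulus at most $5^{-n}$. The second begins with a term of modulus at most $3^{-n}$. Hence
$$-3^{-n}-5^{-n}\le U_n\le3^{-n}.\tag{17}$$

Each $\psi_n$ is decreasing. The ratio $\psi_n'/\psi_1'$ is a polynomial with positive coefficients in $(X\pm1)^{-2}$, so it is nonincreasing. Consequently $[\psi_n(X)-\psi_n(X')]/[\psi_1(X)-\psi_1(X')]$ is nonincreasing in both $X$ and $X'$. In $V_n$ we have $X\ge4$ and $X'\ge6$, which gives
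$$0<\frac{V_n}{V_1}\le\frac{\psi_n(4)-\psi_n(6)}{\psi_1(4)-\psi_1(6)}=\frac{105}8\big(3^{-n}-2\cdot5^{-n}+7^{-n}\big).\tag{18}$$

The condition $S'(0)=0$ reads $\alpha=2V_1/(1+U_1)$. Since $0<V_1\le\sum_{j\ge1}\psi_1(4j)=1-\pi/4$ and $1+U_1\ge7/15$, we get $0<\alpha<1$. Moreover,
$$\frac S\alpha=\log\frac{1+w}{1-w}-2w+\sum_{n\ge3}\frac2nd_nw^n,\qquad d_n=U_n-(1+U_1)\frac{V_n}{V_1}.\tag{19}$$
From (17), (18) and $1+U_1\le4/3$,
$$-0.47\le d_3\le\tfrac1{27},\qquad|d_n|\le\tfrac{37}2\,3^{-n}.$$
In particular $\lambda^3=2\alpha(1+d_3)/\nu^3>0$, and so $\sigma>0$.

On $\partial\mathcal L$ write $|w|=R=\sqrt2\sinh\phi$, with $R\le\sqrt2$. The equation of the lemniscate gives $2\operatorname{Re}w=\sinh2\phi$ and $|1+w|=|1-w|^{-1}=e^\phi$. Therefore
$$\operatorname{Re}\Big[\log\frac{1+w}{1-w}-2w\Big]=2\phi-\sinh2\phi=-4\int_0^{R/\sqrt2}\frac{t^2\,dt}{\sqrt{1+t^2}}\le-\frac{R^3}3 .$$
Since $\cos3\theta\ge-1/\sqrt2$, the term $n=3$ in (19) has real part at most $\frac23\cdot\frac{0.47}{\sqrt2}R^3\le\frac29R^3$. The remaining terms contribute at most
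$$\frac{37}5R^3\sum_{n\ge5}3^{-n}2^{(n-3)/2}=\frac{74}{945}R^3 .$$
As $\frac13-\frac29-\frac{74}{945}>0.03$, the bound (16) follows.

***The Tracy–Widom limit.*** We can now prove Theorem 1. Fix $\tau$, take integers $M=(1-\alpha)p+\tau\sigma p^{1/3}+O(1)$, and set $\varepsilon=1/(\lambda p^{1/3})$.

By (13), the only pole of $g$ and of the $e_i$ in $\mathcal L$ is at $\nu$, and $D$ has no pole in $\mathcal L\times\mathcal L$. We may therefore move all the contours in (3) to
$$\Gamma_p=\partial\big(\mathcal L\cap\{\operatorname{Re}v\ge\varepsilon\}\big).$$
This contour lies in $0<\operatorname{Re}v\le\sqrt2\,\eta/4$. On it, $\varphi_0(2\operatorname{Re}v)\le C/\varepsilon$ and $|\operatorname{Re}U(v)|\le C|v|$. On its short vertical segment, $pS(v)=O(1)$.

Substitute $v=\varepsilon z$. By (11), (14), (15) and (16), the $m$th integrand, with its differentials, is bounded in modulus by
$$\frac1{m!}\prod_{i=1}^mC\,e^{-\delta|z_i|^3+C|z_i|}\,|dz_i|,$$
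where $C,\delta>0$ do not depend on $m$ or $p$. Parametrize the rescaled contour by arc length from $z=1$. Dominated convergence then applies both to the integrals and to the sum over $m$.

For fixed $z$ and $z'$, we have $D(\varepsilon z,\varepsilon z')\to1$, the kernel converges as in (12), and (15) tends to $e^{z^3/3-\tau z}$. The rescaled contour converges to the path $\Gamma$ that runs from $\infty e^{-\mathrm i\pi/4}$ through $1-\mathrm i$ and $1+\mathrm i$ to $\infty e^{\mathrm i\pi/4}$, but with the opposite orientation. Hence
$$\lim_{p\to\infty}\mathbb P[H_p<M]=\sum_{m\ge0}\frac{(-1)^m}{m!}\int_{\Gamma^m}\det_{1\le i,j\le m}\frac1{z_i+z_j}\prod_{i=1}^me^{z_i^3/3-\tau z_i}\frac{dz_i}{2\pi\mathrm i}.$$
Write $1/(z+z')=\int_0^\infty e^{-(z+z')x}dx$ and use $\det(1-XY)=\det(1-YX)$ for Hilbert–Schmidt operators. The right side becomes the Fredholm determinant $\det(1-\mathsf A_\tau)$ on $L^2(0,\infty)$, with kernel $\mathsf A_\tau(x,y)=\operatorname{Ai}(\tau+x+y)$. By the formula of Ferrari and Spohn [18], this determinant equals $\mathcal F_1(\tau)$. ∎

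***Conclusion.*** The hard wall of Ref. [2] remains solvable for interacting lattice walkers. It gives the exact law (3) of the maximal height throughout the disordered phase, and the GOE Tracy–Widom limit when $a\le\min(b,c)$. In that range the interaction changes the centering and the scale but not the limiting law, because both the pair factor $D$ and the correction $\omega$ to the kernel drop out at the edge.

The restriction on $a$ was needed only to find a contour satisfying (14) and (16). We expect Theorem 1 to hold in the whole disordered phase, but we have not proved this. We have also not proved convergence of the entire outermost path to the Airy process.

---

[1] M. E. Fisher, J. Stat. Phys. **34**, 667 (1984); D. A. Huse and M. E. Fisher, Phys. Rev. B **29**, 239 (1984).

[2] G. Schehr, S. N. Majumdar, A. Comtet and J. Randon-Furling, Phys. Rev. Lett. **101**, 150601 (2008).

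[3] P. J. Forrester, S. N. Majumdar and G. Schehr, Nucl. Phys. B **844**, 500 (2011); K. Liechty, J. Stat. Phys. **147**, 582 (2012); G. B. Nguyen and D. Remenik, Ann. Inst. H. Poincaré Probab. Stat. **53**, 2005 (2017).

[4] J.-M. Stéphan, SciPost Phys. **6**, 057 (2019).

[5] A. Borodin, I. Corwin and V. Gorin, Duke Math. J. **165**, 563 (2016).

[6] V. E. Korepin, Commun. Math. Phys. **86**, 391 (1982); A. G. Izergin, Sov. Phys. Dokl. **32**, 878 (1987).

[7] F. Colomo and A. G. Pronko, J. Stat. Phys. **138**, 662 (2010).

[8] A. Aggarwal, Invent. Math. **220**, 611 (2020).

[9] K. Johansson, Ann. Probab. **33**, 1 (2005); Commun. Math. Phys. **242**, 277 (2003).

[10] A. Ayyer, S. Chhita and K. Johansson, Duke Math. J. **172**, 1961 (2023).

[11] V. Gorin and K. Liechty, *Boundary statistics for the six-vertex model with DWBC*, arXiv:2310.12735.

[12] I. Lyberg, V. Korepin and J. Viti, J. Phys. A **56**, 495002 (2023).

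[13] F. Colomo, A. G. Pronko and A. Sportiello, J. Phys. A **49**, 415203 (2016).

[14] I. V. Cherednik, Theor. Math. Phys. **61**, 977 (1984); E. K. Sklyanin, J. Phys. A **21**, 2375 (1988).

[15] M. Gaudin, Phys. Rev. A **4**, 386 (1971); C. A. Tracy and H. Widom, J. Stat. Phys. **150**, 1 (2013).

[16] O. Tsuchiya, J. Math. Phys. **39**, 5946 (1998); G. Kuperberg, Ann. of Math. **156**, 835 (2002).

[17] P. Zinn-Justin, Phys. Rev. E **62**, 3411 (2000).

[18] P. L. Ferrari and H. Spohn, J. Phys. A **38**, L557 (2005).
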